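\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Sn}{\Sigma_{\mathrm{new}}}
\newcommand{\Dn}{D_{\mathrm{new}}}
\newcommand{\wt}{\boldsymbol{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cn}[1]{\|#1\|_{\infty\to1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Nearly orthogonal batches for batch-sequential Kriging:\\ logarithmically many always suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

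\section{Introduction}

Update formulae let a Kriging model absorb new observations without solving the whole system again \cite{BW,GWZ,Emery}. For a batch of observations, Emery \cite{Emery} proposed to add up one variance term per observation, as in Pythagoras' theorem. Chevalier and Ginsbourger \cite{CG} showed that this omits the conditional covariances within the batch, and gave the exact formulae. They noted that the Pythagorean formula is right when the conditional covariance matrix of the batch is diagonal, and that this cannot be expected of a given batch.

Batches, however, can be chosen. Into how many batches must $n$ observations be divided so that each batch is nearly uncorrelated given the previous ones? This number measures how sequential a Kriging problem really is. It is also the number of rounds needed by sequential Gaussian simulation when the values of a round are drawn independently, and the least depth of a Gaussian Bayesian network that nearly reproduces the variance of every linear combination.

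Logarithmic bounds of this kind are known under structural assumptions. L\'evy's midpoint construction gives one for Brownian motion. Block eliminations with few levels and well-conditioned pivots exist for Green's functions of elliptic operators on homogeneous designs \cite{SSO}, and for diagonally dominant matrices \cite{KLPSS}. For a general correlation matrix, restricted invertibility \cite{BT,Tropp} and the paving theorem \cite{MSS,RS} provide nearly uncorrelated subsets. They do not use conditioning, and the number of subsets they need is at least of the order of the largest eigenvalue. In fixed-domain Kriging that eigenvalue is of order $n$. Recent analyses of parallel sampling along a random order \cite{CCL,LZ} do use conditioning, but they bound an average Kullback--Leibler error. A random order does not give the uniform accuracy sought here (Section~\ref{sec:ex}).

In this paper we show that no structure is needed. For every covariance matrix, $O(\eps^{-2}\log(2nV))$ batches suffice to bring all conditional correlation matrices within $\eps$ of the identity in operator norm. Here $V$ is the largest ratio of a prior variance to a leave-one-out variance. For a fixed accuracy and nugget proportion this is $O(\log n)$ batches, whatever the kernel, the design and the input space. We prove that the bound is of optimal order, and we give a second bound that does not depend on $n$. To our knowledge, no polylogarithmic bound was previously available for general covariance matrices.

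\section{Nearly orthogonal batches for the parallel case}

\subsection{Notations and formulae}

Let $Z$ be a centered square-integrable field on an arbitrary set. Let $\Sigma$ be the covariance matrix of observations $Z_1,\dots,Z_n$, possibly noisy, with positive variances. For disjoint index sets $A$ and $B$, we write $\Sigma_{B|A}$ for the covariance matrix of the Simple Kriging residuals of $(Z_i)_{i\in B}$ given $(Z_i)_{i\in A}$. We call it conditional, although $Z$ need not be Gaussian. The symbol $\preceq$ denotes the Loewner order, $\|\cdot\|$ the operator norm, and $c,C$ positive absolute constants.

Suppose that $A$ has been assimilated and that $B$ is the new batch. Put $\Sn=\Sigma_{B|A}$, and let $\Dn$ be its diagonal part. Let $\wt(\x)$ be the vector of Kriging weights of the new observations when $Z(\x)$ is predicted from $A\cup B$. The decrease of the Kriging covariance \cite{CG} and its Pythagorean substitute \cite{Emery} are
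\begin{equation}\label{eq:two}
\Delta(\x,\y)=\wt(\x)^T\Sn\wt(\y),\qquad
\Delta^{P}(\x,\y)=\wt(\x)^T\Dn\wt(\y).
\end{equation}
We call the batch \emph{$\eps$-orthogonal} if $\Dn$ is invertible and
\begin{equation}\label{eq:def}
(1-\eps)\Dn\preceq\Sn\preceq(1+\eps)\Dn .
\end{equation}
Equivalently, its conditional correlation matrix $R$ satisfies $\|R-I\|\le\eps$. For invertible $\Sigma$ we use the following notations.
\begin{itemize}
\item An \emph{$\eps$-schedule} is an ordered partition $B_1,\dots,B_T$ of $\{1,\dots,n\}$ in which each $B_t$ is $\eps$-orthogonal given $B_1\cup\dots\cup B_{t-1}$. The least possible $T$ is $T_\eps(\Sigma)\le n$.
\item $V=\max_i\Sigma_{ii}(\Sigma^{-1})_{ii}$ is the largest variance inflation factor. Until $Z_i$ is assimilated, its Kriging variance is at least $\Sigma_{ii}/V$.
\item $\kappa$ is the condition number of $\Sigma$, so that $V\le\kappa$.
\end{itemize}
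Both $T_\eps$ and $V$ are unchanged when the $Z_i$ are rescaled. If a nugget accounts for at least a fraction $\tau^2$ of every variance, then $V\le\tau^{-2}$.

We record an elementary fact. If $(1-\eta)D\preceq\Sn\preceq(1+\eta)D$ for \emph{some} positive diagonal $D$ and $\eta\le1/3$, then the batch is $3\eta$-orthogonal. Indeed, the spectrum of its correlation matrix lies between $(1-\eta)/(1+\eta)$ and $(1+\eta)/(1-\eta)$.

\subsection{Three counter-examples to simpler statements}\label{sec:ex}

Let $\eps<1/2$ in this section.

\medskip\noindent
\emph{Example 1: prior correlations are not a sufficient guide.} Let $Z_i=\zeta+e_i$, where $\zeta,e_1,\dots,e_n$ are uncorrelated with unit variance. Then $V\le2$ and $\kappa=n+1$. All prior correlations equal $1/2$, so without conditioning only singletons are $\eps$-orthogonal. After $k$ observations the correlations equal $1/(k+2)$. A batch of size $j$ is then $\eps$-orthogonal exactly when $j\le1+\eps(k+2)$. Batches can therefore grow geometrically, but $k+2$ at most doubles at each step:
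\begin{equation}\label{eq:ex1}
T_\eps(\Sigma)\ge\log_2(1+n/2).
\end{equation}

\medskip\noindent
\emph{Example 2: conditioning need not decorrelate.} Take the Szeg\H{o} kernel $1/(1-xy)$ and the sites $x_i=i/(2n)$. With $b_a(x)=(x-a)/(1-ax)$, the update for one observation at $a$ is the classical identity
\[
\frac1{1-xy}-\frac{1-a^2}{(1-ax)(1-ay)}=\frac{b_a(x)b_a(y)}{1-xy}.
\]
Conditioning thus never changes the absolute correlations between the remaining sites, and these are at least $3/4$. The identity also gives
\[
\Sigma_{ii}(\Sigma^{-1})_{ii}=\prod_{j\ne i}b_{x_j}(x_i)^{-2}
\le\Big(\frac{(2n)^{n-1}}{(i-1)!\,(n-i)!}\Big)^2
\le\Big(\frac{(4n)^{n-1}}{(n-1)!}\Big)^2\le(4e)^{2(n-1)}.
\]
Hence
\begin{equation}\label{eq:ex2}
T_\eps(\Sigma)=n,\qquad V\le120^{\,n-1}.
\end{equation}

\medskip\noindent
\emph{Example 3: random batches fail.} Take $n/2$ independent pairs, with correlation $0.9$ within each pair. Two batches suffice. If the observations are assigned to $T$ batches by i.i.d.\ draws from any law, each pair falls into a single batch with probability at least $1/T$. The result is an $\eps$-schedule with probability at most $e^{-n/(2T)}$.

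\subsection{The optimal number of batches}

\begin{thm}[Logarithmically many batches suffice]\label{thm:up}
Let $0<\eps\le1/2$. Every invertible covariance matrix of size $n$ satisfies
\[
T_\eps(\Sigma)\le C\eps^{-2}\log(2nV).
\]
More generally, let $\Sigma$ be possibly singular and let $0<\delta<1$. There are at most $C\eps^{-2}\log(2n/\delta)$ successive $\eps$-orthogonal batches after which every $Z_i$ has Kriging variance at most $\delta\,\Sigma_{ii}$.
\end{thm}

\begin{thm}[Optimality]\label{thm:low}
Let $0<\eps\le1/10$.
\begin{itemize}
\item[(a)] For all $n\ge1$ and $V_0\ge2$, some $\Sigma$ of size $n$ has $V\le V_0$ and $T_\eps(\Sigma)\ge c\min\{n,\log(nV_0)\}$.
\item[(b)] For all integers $n,k$ with $\eps^{-2}\sqrt n\le k\le n$, some $\Sigma$ of size $n$ has
\[
\kappa\le225\,(n/k)^2,\qquad T_\eps(\Sigma)\ge\frac{\log(1+n/k)}{50\,\eps^2}.
\]
In particular, for every $n\ge\eps^{-8}$, some $\Sigma$ of size $n$ has $T_\eps(\Sigma)\ge c\,\eps^{-2}\log(2nV)$.
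\end{itemize}
\end{thm}

For fixed $\eps$, the worst case is therefore of order $\min\{n,\log(nV)\}$ over the whole range of $n\geq 1$ and $V\ge2$. Part (b) shows that the factor $\eps^{-2}$ is needed as well.

\begin{thm}[A bound independent of $n$]\label{thm:free}
Let $0<\eps\le1/2$. Every invertible covariance matrix satisfies
\[
T_\eps(\Sigma)\le C\eps^{-2}\big(\log(2/\eps)\big)^{C}\,\log(2V)\,\log(2\kappa).
\]
\end{thm}

For fixed $\eps$ and a fixed nugget proportion this is $O(\log(2\kappa))$, an order attained by Example~1. We give two consequences of Theorem~\ref{thm:up} before turning to the proofs.

\begin{cor}[Pythagorean update formulae]\label{cor:pyth}
Let $\Sigma$ be invertible, $0<\eps\le1/2$, and let $q\ge1$ be an integer. The observations can be assimilated in at most $n/q+C\eps^{-2}\log(2nV)$ batches of size at most $q$, in such a way that at every batch and for all $\x,\y$,
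\begin{equation}\label{eq:pyth}
|\Delta(\x,\y)-\Delta^P(\x,\y)|\le\eps\sqrt{\Delta^P(\x,\x)\,\Delta^P(\y,\y)}.
\end{equation}
The same inequality holds when $\Delta$ and $\Delta^P$ are summed over any set of batches. Replacing $\Sn^{-1}$ by $\Dn^{-1}$ in an update of the Kriging mean causes a mean square error of at most $\eps^2\Delta(\x,\x)$.
\end{cor}

\begin{cor}[Parallel sequential simulation]\label{cor:sim}
Given an $\eps$-schedule, simulate the batches in turn. Draw the members of a batch independently, from Gaussian laws with their Kriging means and variances given the previous batches. The covariance matrix $\widetilde\Sigma$ of the output satisfies
\begin{equation}\label{eq:sim}
(1-\eps)\widetilde\Sigma\preceq\Sigma\preceq(1+\eps)\widetilde\Sigma .
\end{equation}
Conversely, consider any model in which the $n$ variables are divided into $T$ layers, each variable being a linear function of the earlier layers plus its own independent noise. If its covariance satisfies \eqref{eq:sim} with $\eps\le1/6$, then $T\ge T_{3\eps}(\Sigma)$.
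\end{cor}

Thus every nondegenerate Gaussian vector is approximated, in the sense of \eqref{eq:sim}, by a Bayesian network of depth $O(\eps^{-2}\log(2nV))$ without latent variables. No choice of coefficients improves this order in general. In neither corollary do the errors accumulate from batch to batch.

\begin{proof}[Proof of the corollaries]
Take an $(\eps/3)$-schedule from Theorem~\ref{thm:up}, and cut each batch into as few pieces of size at most $q$ as possible. Bounds on the spectrum pass to principal submatrices and Schur complements. By the elementary fact above, the pieces form an $\eps$-schedule. Inequality \eqref{eq:pyth} follows from \eqref{eq:two} and \eqref{eq:def}, and its summed form from the Cauchy--Schwarz inequality. Let $u_i$ be the standardized residuals of a batch, and $P$ the orthogonal projection onto their span in $L^2$. The exact update adds $PZ(\x)$ to the mean, and the modified update adds $\sum_i\ip{u_i}{Z(\x)}u_i$. By \eqref{eq:def}, the difference has norm at most $\eps\|PZ(\x)\|_{L^2}=\eps\Delta(\x,\x)^{1/2}$.

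For Corollary~\ref{cor:sim}, write the block Cholesky factorization $\Sigma=LDL^T$ along the schedule. The blocks of $D$ are the successive matrices $\Sn$, and $\widetilde\Sigma$ is obtained by replacing them by the matrices $\Dn$. This gives \eqref{eq:sim}. Conversely, $v^T\Sigma_{B|A}v$ is a minimum of variances of linear combinations, so \eqref{eq:sim} passes to conditional covariance matrices. In a layered model, the conditional covariance matrix of a layer given the earlier ones is diagonal. The layers therefore form a $3\eps$-schedule for $\Sigma$.
\end{proof}

\subsection{Proof of the upper bound}

We regard the current residuals as vectors $r_i$ in a Euclidean space, with Gram matrix $\Gamma$ and lengths $\sigma_i=|r_i|$. Zero vectors are discarded, and $u_i=r_i/\sigma_i$. Assimilating a batch $B$ replaces every $r_i$ by $(I-P_B)r_i$, where $P_B$ is the orthogonal projection onto the span of the batch. This can only decrease $\Gamma$ in the Loewner order. The nonzero eigenvalues of $\Gamma$ are those of $\sum_ir_ir_i^T$. For weights $m_i$ we write $m(S)=\sum_{i\in S}m_i$. Empty batches are allowed, since they can be deleted at the end.

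Neither the variances nor the norm of $\Gamma$ need decrease appreciably in a bounded number of batches. We follow a quantity that combines the two, observation by observation.

\begin{prop}[Halving step]\label{prop:half}
Suppose that $\Gamma\preceq\diag(w)$, and put $\Phi=\sum_i\sigma_i^2w_i$. There are at most $C\eps^{-2}$ successive $\eps$-orthogonal batches, and a vector $w^+$, such that the resulting Gram matrix $\Gamma^+$ satisfies
\[
\Gamma^+\preceq\diag(w^+),\qquad\sum_i\Gamma^+_{ii}\,w_i^+\le\Phi/2 .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Rescale so that $\Sigma_{ii}=1$, and start from $w_i=n$, so that $\Phi=n^2$. The constraint $\Gamma\preceq\diag(w)$ forces $w_i\ge\sigma_i^2$. After $s$ halving steps we therefore have $\max_i\sigma_i^4\le n^22^{-s}$. Taking $s=\lceil2\log_2(n/\delta)\rceil$ proves the second assertion. For $\delta=1/(2V)$ no observation can remain unassimilated, which proves the first.
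\end{proof}

The proof of Proposition~\ref{prop:half} uses two standard tools. Write $\cn{Y}=\max s^TYs'$, where $s$ and $s'$ range over vectors of signs.
\begin{itemize}
\item[(G)] \emph{Grothendieck factorization} (see \cite{Tropp}). For every real symmetric $Y$ there is a diagonal $\Lambda\succeq0$ with $-\Lambda\preceq Y\preceq\Lambda$ and $\tr\Lambda\le2\cn Y$.
\item[(S)] \emph{Symmetrization and contraction} \cite[Chapter 11]{BLM}. Let $\chi_i$ be Bernoulli variables with means $p_i$ and let $\xi_i$ be uniform signs, all independent. Let $\varphi_i$ be $1$-Lipschitz functions vanishing at $0$, and let $\mathcal Z\subset\mathbb R^n$ be bounded. For either choice of sign,
\[
\E\sup_{z\in\mathcal Z}\ \pm\sum_i(\chi_i-p_i)\varphi_i(z_i)\le2\,\E\sup_{z\in\mathcal Z}\sum_i\xi_i\chi_iz_i .
\]
\end{itemize}

The first lemma is a weighted form of restricted invertibility. Its proof follows the method of Bourgain and Tzafriri \cite{BT}, in the form given in \cite{RV,Tropp}. An earlier weighted version is in \cite{CV}.

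\begin{lem}[Trimming a random sample]\label{lem:trim}
Let $u_i$ be unit vectors with Gram matrix $R$, and let $p_i\in[0,1]$ satisfy $\sum_ip_iu_iu_i^T\preceq\beta I$. Let $S$ contain each $i$ independently with probability $p_i$. For all weights $m_i\ge0$ and all $t>0$, one can choose $B\subset S$, as a function of $S$, so that
\[
\|R_{BB}-I\|\le t,\qquad
\E\,m(S\setminus B)\le\frac{8\beta+32\sqrt\beta}{t}\,\mu,\qquad\text{where }\mu=\sum_ip_im_i .
\]
\end{lem}

\begin{proof}
Let $H_{ij}=\sqrt{m_im_j}\,R_{ij}$ for $i\ne j$, and $H_{ii}=0$. Let $\chi$ be the diagonal indicator matrix of $S$, let $\chi'$ be an independent copy, and let $p=\diag(p_i)$. If $J$ is the diagonal indicator matrix of a uniformly random subset, then $H=4\,\E[JH(I-J)]$. For fixed $J$, the rows and the columns involved are disjoint. Since deleting rows or columns cannot increase the norm,
\[
\E\cn{\chi H\chi}\le4\,\E\cn{J\chi H\chi'(I-J)}\le4\,\E\cn{\chi H\chi'}.
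\]
For a fixed matrix $Y$ we have $\cn{\chi Y}=\max_s\sum_i\chi_i|(Ys)_i|$. By (S),
\[
\E\cn{\chi Y}\le\cn{pY}+2\,\E\sum_j\Big|\sum_i\xi_i\chi_iY_{ij}\Big|
\le\cn{pY}+2\sum_j\Big(\sum_ip_iY_{ij}^2\Big)^{1/2}.
\]
Apply this to $Y=H\chi'$ and then, after transposing, to $Y=Hp$. We obtain
\[
\E\cn{\chi H\chi'}\le\cn{pHp}+4\rho,\qquad
\rho=\sum_jp_j\Big(\sum_ip_iH_{ij}^2\Big)^{1/2}.
\]
The matrices $p^{1/2}Rp^{1/2}$ and $p$ both lie between $0$ and $\beta I$, so their difference has norm at most $\beta$. Testing it on vectors with entries $\pm\sqrt{p_im_i}$ gives $\cn{pHp}\le\beta\mu$. By the Cauchy--Schwarz inequality,
\[
\rho^2\le\mu\sum_ip_im_i\sum_jp_jR_{ij}^2\le\beta\mu^2 .
\]
Hence $\E\cn{H_{SS}}\le(4\beta+16\sqrt\beta)\mu$.

Apply (G) to $H_{SS}$, and put $B=\{i\in S: m_i>0,\ \Lambda_{ii}\le tm_i\}$. Then $-tI\preceq R_{BB}-I\preceq tI$ and $m(S\setminus B)\le\tr\Lambda/t$.
\end{proof}

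For $a\ge0$ put $f_a(\Gamma)=\Gamma(I+a\Gamma)^{-1}$. For $a>0$, this is the covariance left after observing every residual with a noise of variance $1/a$. The map $f_a$ is increasing and concave in the Loewner order, and $f_a\circ f_b=f_{a+b}$. The next lemma shows that nearly orthogonal batches can do as well as this noisy experiment. Sampling in proportion to the residual variances, and analysing it by matrix concavity, are ideas from adaptive sampling and randomly pivoted Cholesky \cite{DRVW,CETW}.

\begin{lem}[Reducing variances]\label{lem:var}
Suppose that $\Gamma\preceq I$. Let $G\succeq0$ be diagonal and let $a\ge1$. There are at most $Ca\eps^{-2}$ successive $\eps$-orthogonal batches after which the Gram matrix $\Gamma^+$ satisfies $\tr(G\Gamma^+)\le\tr(Gf_a(\Gamma))$.
\end{lem}

\begin{proof}
Put $\beta=(\eps/80)^2$, $h=\beta/8$ and $J_b(\Gamma)=\tr(Gf_b(\Gamma))$. We claim that for every $b\ge0$, a single $\eps$-orthogonal batch leads to a matrix $\Gamma'$ with
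\begin{equation}\label{eq:onestep}
J_b(\Gamma')\le J_{b+h}(\Gamma).
\end{equation}
With $k=\lceil a/h\rceil$, using this successively for $b=(k-1)h,\dots,h,0$ gives $J_0(\Gamma^+)\le J_{kh}(\Gamma)\le J_a(\Gamma)$, as required.

The gradient of the concave function $J_b$ at $Y=f_h(\Gamma)$ is $N=(I+bY)^{-1}G(I+bY)^{-1}\succeq0$. Since $\Gamma-Y\preceq h\Gamma^2$,
\begin{equation}\label{eq:conc}
J_b(\Gamma')\le J_b(Y)+\tr\big(N(\Gamma'-Y)\big)
\le J_{b+h}(\Gamma)+h\tr(N\Gamma^2)-\tr\big(N(\Gamma-\Gamma')\big).
\end{equation}
Apply Lemma~\ref{lem:trim} with $p_i=\beta\sigma_i^2$, $m_i=(\Gamma N\Gamma)_{ii}/\sigma_i^2$ and $t=\eps$. Its hypothesis holds because $\Gamma\preceq I$. Here $\mu=\beta\tr(N\Gamma^2)$ and $(8\beta+32\sqrt\beta)/\eps\le1/2$, so $\E\,m(B)\ge\mu/2$. Choose an outcome with $m(B)\ge\mu/4$. The batch $B$ is $\eps$-orthogonal, so $P_B\succeq\frac12\sum_{i\in B}u_iu_i^T$. As $(\Gamma-\Gamma')_{jl}=\ip{r_j}{P_Br_l}$, we get
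\[
\tr\big(N(\Gamma-\Gamma')\big)\ge\tfrac12m(B)\ge h\tr(N\Gamma^2).
\]
Together with \eqref{eq:conc}, this proves \eqref{eq:onestep}.
\end{proof}

The cost in Lemma~\ref{lem:var} is linear in $a$, so the lemma alone does not give a logarithmic bound. We shall use it only with $a$ equal to an absolute constant.

\begin{proof}[Proof of Proposition~\ref{prop:half}]
We may assume that $\Phi>0$. Replace $r_i$ by $r_i/\sqrt{w_i}$, which does not affect $\eps$-orthogonality, and put $g_i=w_i^2$. In the new scale,
\[
\Gamma\preceq I,\qquad F:=\sum_ir_ir_i^T\preceq I,\qquad\Phi=\sum_ig_i\sigma_i^2 .
\]
We must reach a Gram matrix $\Gamma^+$ and find a vector $v$ such that
\begin{equation}\label{eq:goal}
\Gamma^+\preceq\diag(v),\qquad\sum_ig_i\Gamma^+_{ii}v_i\le\Phi/2 .
\end{equation}
Then $w_i^+=w_iv_i$ works in the original scale. Throughout the proof, $r_i$, $u_i$, $\sigma_i$, $\Gamma$ and the Gram matrix $R$ of the $u_i$ refer to the beginning of the step.

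Put $K=2^{16}$. Fix absolute constants $t>0$ and $\beta_0\in(0,1)$ with $320K/t\le1/96$ and $640\sqrt{\beta_0}\le1/96$. Put $\gamma=\beta_0/(16K)$, and let $\Pi$ be the spectral projection of $F$ associated with $[0,\gamma)$. Split the indices into
\[
\LL=\{i:|\Pi r_i|^2\ge\sigma_i^2/16\},\qquad\HH=\{i:|\Pi r_i|^2<\sigma_i^2/16\}.
\]
We shall reduce the diagonal majorant on $\LL$ and the variances on $\HH$.

\medskip\noindent
\emph{Step 1: a well-conditioned sample of $\LL$.}
For $i\in\LL$ put $p_i=K\sigma_i^2$ and $\bar u_i=\Pi r_i/|\Pi r_i|$. Then
\begin{equation}\label{eq:frames}
\sum_{i\in\LL}p_iu_iu_i^T\preceq KI,\qquad
\sum_{i\in\LL}p_i\bar u_i\bar u_i^T\preceq16K\,\Pi F\Pi\preceq\beta_0I .
\end{equation}
In particular $p_i\le\beta_0<1$. Draw $S\subset\LL$ with independent indicators $\chi_i$ of means $p_i$, so that $\E\,g(S)\le K\Phi$. Apply Lemma~\ref{lem:trim} with the weights $g_i$ twice: to the $u_i$ with tolerance $t$, and to the $\bar u_i$ with tolerance $1/2$. This gives $S_1,S_2\subset S$ with
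\[
\E\,g(S\setminus S_1)\le(40K/t)\,K\Phi,\qquad\E\,g(S\setminus S_2)\le80\sqrt{\beta_0}\,K\Phi .
\]
Let $S'=S_1\cap S_2$. The Gram matrix of the $u_i$ dominates that of the $\Pi u_i$, and $|\Pi u_i|^2\ge1/16$ on $\LL$. Hence
\begin{equation}\label{eq:well}
\tfrac1{32}I\preceq R_{S'S'}\preceq(1+t)I .
\end{equation}

We also need $S$ to represent $\LL$ in all directions. Put $\theta=4/\sqrt\Phi$, $\varphi_i(z)=\min\{|z|,\theta g_i\}$ and
\[
\Xi=\sup_{|y|\le1}\ \sum_{i\in\LL}(p_i-\chi_i)\,\varphi_i\big(\sqrt{g_i}\ip{u_i}{y}\big)\ \ge0 .
\]
By (S), $\E\,\Xi\le2\,\E|\sum_{i\in\LL}\xi_i\chi_i\sqrt{g_i}\,u_i|\le2\sqrt{K\Phi}$. Apply Markov's inequality, with a factor $8$, to each of $\Xi$, $g(S)$, $g(S\setminus S_1)$ and $g(S\setminus S_2)$. With probability at least $1/2$,
\begin{equation}\label{eq:good}
\Xi\le16\sqrt{K\Phi}=\frac{K\sqrt\Phi}{16},\qquad g(S)\le8K\Phi,\qquad g(S\setminus S')\le\frac{K\Phi}{48}.
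\end{equation}
Fix such an outcome.

\medskip\noindent
\emph{Step 2: assimilating most of the sample.}
Apply Lemma~\ref{lem:var} to the family $(u_i/\sqrt{1+t})_{i\in S'}$, with $G=\diag(g_i)$ and $a=96\cdot256\,(1+t)$. This takes $O(\eps^{-2})$ batches, all contained in $S'$. Let $P$ be the orthogonal projection onto the span of the assimilated vectors. Since $f_a\le1/a$,
\[
\sum_{i\in S'}g_i|(I-P)u_i|^2\le\frac{1+t}{a}\,g(S')\le\frac{K\Phi}{32\cdot96}.
\]
By \eqref{eq:well}, an unassimilated $i\in S'$ has $|(I-P)u_i|^2\ge1/32$. The set $U$ of unassimilated members of $S$ therefore satisfies
\begin{equation}\label{eq:left}
g(U)\le\frac{K\Phi}{48}+\frac{K\Phi}{96}=\frac{K\Phi}{32}.
\end{equation}

\medskip\noindent
\emph{Step 3: a smaller majorant on the whole of $\LL$.}
Let $|y|\le1$ with $Py=0$, and put $z_i=\sqrt{g_i}\ip{u_i}{y}$. Then $z_i=0$ on $S\setminus U$, so $\sum_i\chi_i\varphi_i(z_i)\le\theta g(U)$. Moreover $|z|\le\varphi_i(z)+z^2/(4\theta g_i)$ for every real $z$. Using \eqref{eq:frames}, \eqref{eq:good} and \eqref{eq:left},
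\[
\sum_{i\in\LL}p_i|z_i|\le\Xi+\theta g(U)+\frac K{4\theta}
\le K\sqrt\Phi\,\Big(\frac1{16}+\frac18+\frac1{16}\Big)=\frac{K\sqrt\Phi}4 .
\]
Put $d_i=\sqrt{g_i}\,\sigma_i(I-P)r_i$. After division by $K$, the last inequality shows that $\sum_{i\in\LL}|\ip{d_i}{y}|\le\sqrt\Phi/4$ for every $y$ in the unit ball. The Gram matrix $Y$ of $(d_i)_{i\in\LL}$ thus has $\cn Y\le\Phi/16$. By (G), $Y\preceq\Lambda$ for a diagonal $\Lambda$ with $\tr\Lambda\le\Phi/8$. Let $\Gamma'$ be the current Gram matrix, and put $v_i'=\Lambda_{ii}/(g_i\sigma_i^2)$. We have shown that
\begin{equation}\label{eq:light}
\Gamma'_{\LL\LL}\preceq\diag(v'),\qquad\sum_{i\in\LL}g_i\sigma_i^2v_i'\le\Phi/8 .
\end{equation}

\medskip\noindent
\emph{Step 4: smaller variances on $\HH$.}
Now take $a=16/\gamma$. Since $\Gamma'\preceq\Gamma$, every $i\in\HH$ satisfies
\[
f_a(\Gamma')_{ii}\le f_a(\Gamma)_{ii}=r_i^T(I+aF)^{-1}r_i\le|\Pi r_i|^2+\frac{\sigma_i^2}{a\gamma}\le\frac{\sigma_i^2}8 .
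\]
Apply Lemma~\ref{lem:var} to $\Gamma'$, with weights $g_i$ on $\HH$ and $0$ on $\LL$. After $O(\eps^{-2})$ further batches we reach $\Gamma^+\preceq\Gamma'$ with
\begin{equation}\label{eq:heavy}
\sum_{i\in\HH}g_i\Gamma^+_{ii}\le\Phi/8 .
\end{equation}

A positive semidefinite matrix divided into two diagonal blocks is dominated by twice its block diagonal part. Hence $\Gamma^+\preceq\diag(v)$, with $v_i=2$ on $\HH$ and $v_i=2v_i'$ on $\LL$. By \eqref{eq:light}, \eqref{eq:heavy} and $\Gamma^+_{ii}\le\sigma_i^2$, we get $\sum_ig_i\Gamma^+_{ii}v_i\le\Phi/4+\Phi/4$. This is \eqref{eq:goal}.
\end{proof}

\begin{rem}
The proof is a randomized algorithm that uses $\Sigma$ and not the observed values. Apart from standard linear algebra it only needs the factorization (G). This is a semidefinite program, and a fixed relative accuracy suffices because Grothendieck's constant is below $1.8$ \cite{Tropp}. Each random choice needs a bounded expected number of trials. In Lemma~\ref{lem:var}, if some $m_i\ge\mu/4$ one takes $B=\{i\}$. Otherwise $\E\,m(B)^2\le\frac54\mu^2$, and the Paley--Zygmund inequality gives $m(B)\ge\mu/4$ with probability at least $1/20$. Steps 1--3 are restarted until $\tr\Lambda\le\Phi/8$, which has probability at least $1/2$.
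\end{rem}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
For (a), take Example~2 with $m=\min\{n,1+\lfloor\log V_0/\log120\rfloor\}$ sites, and add $n-m$ independent variables. By \eqref{eq:ex2}, $V\le V_0$ and $T_\eps\ge m$. The larger of this bound and \eqref{eq:ex1} is at least $c\min\{n,\log(nV_0)\}$.

For (b), let $\Sigma$ be the Gram matrix of $n$ independent standard Gaussian vectors in $\mathbb R^{n+k}$. With probability at least $1-2e^{-s^2/2}$, the square roots of its eigenvalues lie within $\sqrt n+s$ of $\sqrt{n+k}$ \cite{DS}. Take $s=k/(5\sqrt n)\ge20$. Since $k\le n$, these square roots then lie in $[k/(5\sqrt n),3\sqrt n]$, and $\kappa\le225(n/k)^2$.

Fix disjoint index sets $A$ and $B$. Put $M=n+k-|A|$ and $l_0=\lceil16\eps^2M\rceil$, and suppose that $|B|=2l_0$. Given the vectors of $A$, the residuals of $B$ are independent standard Gaussian vectors in a space of dimension $M$. Normalize them, and let $b_l$ be the squared length of the projection of the $(l+1)$-th onto the span of the first $l$.

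If $B$ is $\eps$-orthogonal given $A$, then $b_l\le\eps^2/(1-\eps)\le2\eps^2$ for every $l$. Indeed, the vector of correlations with the first $l$ residuals has length at most $\eps$, and their correlation matrix is at least $(1-\eps)I$.

On the other hand, given the preceding vectors, $b_l$ is the squared projection of a uniform unit vector onto a fixed subspace of dimension $l<M$. For $0<\alpha<1$, the probability that $b_l\le\alpha l/M$ is at most $\exp\{\frac l2(1-\alpha+\log\alpha)\}$ \cite[Lemma 2.2]{DG}. Taking $\alpha=1/8$, we see that for $l\ge l_0$ the event $b_l\le2\eps^2$ has conditional probability at most $e^{-l/2}$. Since $M\ge k$, the probability that $B$ is $\eps$-orthogonal given $A$ is at most
\[
e^{-l_0^2/2}\le e^{-128\eps^4k^2}\le e^{-128n}.
\]
There are at most $3^n$ pairs $(A,B)$. We can thus fix an outcome for which the bound on $\kappa$ holds and none of these events occurs.

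A subset of an $\eps$-orthogonal batch is $\eps$-orthogonal. Whatever $A$ has been assimilated, the next batch therefore has size at most $2l_0-1\le33\eps^2M$, where we used $\eps^2M\ge1$. Each batch multiplies $M$ by at least $1-33\eps^2\ge e^{-50\eps^2}$. As $M$ must go from $n+k$ to $k$, the bound on $T_\eps$ follows. For the last assertion take $k=\lceil n^{3/4}\rceil$, for which $V\le\kappa\le225\sqrt n$.
\end{proof}

\subsection{Proof of the bound independent of the number of observations}

We use two results from the solution of the Kadison--Singer problem.
\begin{itemize}
\item[(W)] If $\sum_iv_iv_i^T\preceq I$ and $|v_i|^2\le\delta$, the indices can be split into two sets on each of which $\|\sum v_iv_i^T\|\le(1/\sqrt2+\sqrt\delta)^2$. This is \cite[Corollary 1.5]{MSS}, after adding short vectors to make the sum equal to $I$.
\item[(P)] If $H$ is symmetric with zero diagonal and $0<\delta<1$, the indices can be split into at most $C_0\delta^{-2}$ sets $B$ with $\|H_{BB}\|\le\delta\|H\|$, where $C_0$ is an absolute constant \cite{RS}.
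\end{itemize}
Property (P) does not directly give a schedule, because each set changes the covariance of those that follow it.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We refine an ordered partition in four steps. Each block can be treated separately, since splitting it does not change the conditional covariance matrix of any other block. Put $\eta=10^{-3}$.

\medskip\noindent
\emph{Step 1: blocks with little variance inflation.}
Let $R$ be the conditional correlation matrix of the remaining observations. Take as next block a set $A$ maximizing $(1+\eta)^{|A|}\det R_{AA}$, which is necessarily nonempty. Comparison with $A\setminus\{i\}$ gives $(R_{AA}^{-1})_{ii}\le1+\eta$. Comparison with $A\cup\{j\}$ shows that assimilating $A$ divides every remaining variance by at least $1+\eta$. The process therefore ends after $O(\log(2V))$ blocks.

Say that a positive definite $\Gamma$ has type $(a,b)$ if
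\[
\Gamma_{ii}\le1,\qquad(\Gamma^{-1})_{ii}\le1+\eta,\qquad\|\Gamma\|\le a,\qquad\|\Gamma^{-1}\|\le b .
\]
The eigenvalues of any conditional covariance matrix lie between the extreme eigenvalues of $\Sigma$. Each matrix $R_{AA}$ above thus has type $(\kappa,\kappa)$. Types pass to conditional submatrices, because
\begin{equation}\label{eq:inherit}
\Gamma_{B|A}\preceq\Gamma_{BB},\qquad(\Gamma_{B|A})^{-1}\preceq(\Gamma^{-1})_{BB}.
\end{equation}

\medskip\noindent
\emph{Step 2: blocks with bounded condition number.}
Let $\Gamma$ have type $(a,b)$. Let $(r_i)$ and $(r_i^*)$ be families with Gram matrices $\Gamma$ and $Q=\Gamma^{-1}$. Put $z_i=r_i\oplus r_i^*$, so that $|z_i|^2\le3$. Apply (W), with $\delta=1/100$, to the vectors $(\sum_jz_jz_j^T+300I)^{-1/2}z_i$, and call the two sets $A$ and $B$. Write $F_S=\sum_{i\in S}r_ir_i^T$. Since $(1/\sqrt2+1/10)^2\le2/3$, restricting to the first summand gives
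\[
F_S\preceq\tfrac23(F_A+F_B)+200I\qquad\text{for }S=A\text{ and }S=B .
\]
Hence $\|\Gamma_{AA}\|\le\frac23a+200$ and $F_B\preceq2F_A+600I$. Restricting the latter inequality to the orthogonal complement of $(r_i)_{i\in A}$ gives $\|\Gamma_{B|A}\|\le600$.

The second summand gives in the same way $\|Q_{BB}\|\le\frac23b+200$ and $\|Q_{A|B}\|\le600$. Now $Q_{BB}=(\Gamma_{B|A})^{-1}$ and $Q_{A|B}=(\Gamma_{AA})^{-1}$. The consecutive blocks $\Gamma_{AA}$ and $\Gamma_{B|A}$ therefore have types
\[
(\tfrac23a+200,\ 600)\qquad\text{and}\qquad(600,\ \tfrac23b+200).
\]
Keep splitting the first block and the last block. Each further split releases one block of type $(600,600)$ and multiplies $a-600$ or $b-600$ by $2/3$. A block from Step~1 thus splits into $O(\log(2\kappa))$ blocks of type $(601,601)$.

\medskip\noindent
\emph{Step 3: constant accuracy.}
For $\Gamma$ of type $(601,601)$, apply (P) to the off-diagonal parts of $\Gamma$ and $\Gamma^{-1}$, and take the common refinement. We obtain $O(1)$ sets $B$ with $\Gamma_{BB}\preceq(1+\eta)I$ and $(\Gamma^{-1})_{BB}\preceq(1+2\eta)I$. By \eqref{eq:inherit}, in any order, their conditional covariance matrices have condition number at most $(1+\eta)(1+2\eta)\le1+1/300$. These sets are therefore $(1/300)$-orthogonal.

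\medskip\noindent
\emph{Step 4: squaring the accuracy.}
Let a block have correlation matrix $R=I+H$ with $\|H\|\le\delta\le1/30$. By (P), split it into at most $C_0\delta^{-2}$ sets $B$ with $\|H_{BB}\|\le\delta^2$. If $A$ is the union of the sets preceding $B$, then
\[
R_{B|A}=I+H_{BB}-H_{BA}R_{AA}^{-1}H_{AB},\qquad0\preceq H_{BA}R_{AA}^{-1}H_{AB}\preceq1.04\,\delta^2I .
\]
This matrix has its spectrum in $[1-2.04\delta^2,1+\delta^2]$ and its diagonal in $[1-1.04\delta^2,1]$. Each $B$ is thus $3\delta^2$-orthogonal.

If $\eps\ge1/300$, Step~3 already suffices. Otherwise, let $m$ be the least integer with $(3\eps)^{2^{-m}}\ge1/100$, and define $\delta_j$ by $3\delta_j=(3\eps)^{2^{j-m}}$. Then $\delta_0\in[1/300,1/30]$, $\delta_{j+1}=3\delta_j^2$ and $\delta_m=\eps$. The $m$ successive refinements multiply the number of blocks by at most
\[
\prod_{j=0}^{m-1}C_0\delta_j^{-2}=(9C_0)^m(\delta_0/\eps)^2 .
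\]
Since $2^m=O(\log(1/\eps))$, multiplying the counts of the four steps proves the theorem.
\end{proof}

\subsection{Interpretation on the counter-examples}

The first two examples isolate the two mechanisms of Proposition~\ref{prop:half}. In Example~1, the variance of an unassimilated observation never falls by more than a factor $2$. Batches are limited by one large eigenvalue, which soon carries little of any individual variance. This is the situation of the set $\LL$: a small, well-conditioned sample reduces that eigenvalue for all observations, and later batches can be larger.

In Example~2 the correlations never weaken and the batches never grow. Every residual has a large component along the leading eigenvector of the correlation matrix, and each observation divides all remaining variances by at least $4$. This is the situation of the set $\HH$.

The first mechanism costs about $\log n$ batches and the second about $\log V$. In a general model they may alternate, and act on different observations at the same time. The potential $\sum_i\sigma_i^2w_i$ accounts for both, which is why the two logarithms add in Theorem~\ref{thm:up}. The trimming of Lemma~\ref{lem:trim} removes the collisions that defeat the random batches of Example~3.

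\section{Conclusion}

The cross terms restored in \cite{CG} cannot be neglected for a prescribed batch, but they can always be made small by the choice of batches. For every covariance matrix, $O(\eps^{-2}\log(2nV))$ batches make the Pythagorean variance reductions correct to relative accuracy $\eps$, simultaneously for all targets. This order cannot be improved in general. With $q$ processors, the number of rounds exceeds the ideal $n/q$ only by this logarithmic term. As only second moments were used, the results also cover co-Kriging and correlated noise.

These are results on the number of rounds. The constants have not been optimized, and computing the schedule as above costs more than one Cholesky factorization. The factor $\eps^{-2}\log(2nV)$ is shown to be attained for $V$ polynomial in $n$, while optimality for all $n$ and $V$ is proved at fixed $\eps$. Finally, for fixed $\eps$, Theorems~\ref{thm:low} and~\ref{thm:free} place the best bound in terms of $\kappa$ alone between the orders $\log\kappa$ and $\log^2\kappa$. We leave its exact order open.

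\end{document}
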